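\documentclass[12pt]{iopart}

\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\par\noindent{\it Proof.} }{\hfill$\Box$\par\medskip}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ent}{\mathop{\rm Ent}\nolimits}
\newcommand{\data}{{\cal D}}

\begin{document}

\title{Information thresholds of ``knowledge networks'' with multidimensional opinions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many links a knowledge network needs before anything can be predicted from it. The opinions are independent uniform unit vectors in dimension $M\geq 2$, and their scalar products are measured on an Erd\H{o}s--R\'enyi graph of mean connectivity $\gamma$. We find the threshold exactly, in every dimension, for $\pm1$ measurements with a sigmoid response, and for Gaussian noise at least as strong as the signal. Above the threshold a polynomial algorithm retrieves information; at and below it no algorithm does. For weaker noise we locate the threshold up to a factor $(M/(M-1))^2$, and for exact scalar products we prove that it lies between $M-1$ and $M$. We also find the threshold of a model of roll call votes with independent defections.
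\end{abstract}

\vspace{2pc}
\noindent{\it Keywords}: Random graphs, networks; Statistical inference; Rigorous results in statistical mechanics.

\maketitle

\section{Introduction}

Barr\'e~\cite{barre} studied $N$ agents with hidden opinions $\pm1$, placed on a random graph of mean connectivity $\gamma$. Each link reports whether its two ends agree, and is wrong with probability $p$. Applying the cavity method to the most likely configuration, he found a transition between an informative and a non informative phase. It is now known how far his algorithm can be improved: information can be retrieved for $\gamma(1-2p)^2>1$~\cite{sklz}, and cannot for $\gamma(1-2p)^2<1$~\cite{lmx}.

This model is a one dimensional simplification of the knowledge networks of Maslov and Zhang~\cite{zhang}. There the opinions are vectors $r_i\in\mathbb{R}^M$, and one predicts unknown overlaps $r_i\cdot r_j$ from known ones. The return to multidimensional opinions is left open in~\cite{barre}. On the algorithmic side much has been done since: spectral methods succeed above a threshold of Kesten--Stigum type~\cite{skz,bcn,sm}, which grows at least linearly with $M$. Can one do better? For discrete opinions the answer depends on their number. It is no for two communities~\cite{mns}, and for three~\cite{mss,openai}, but it is yes for many~\cite{bmnn}. One might thus expect a gap for a continuum of opinions.

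The available lower bounds do not decide the question. Those based on information percolation~\cite{xml,pw} do not grow with $M$ for a given noise, and for exact overlaps they only exclude $\gamma<1$. The closest work is that of Eldan, Mikulincer and Pieters~\cite{emp}, who give sufficient conditions for recovery on sparse graphs over the sphere, and for flow or loss of information on the associated trees. For dense graphs in growing dimension, Mao, Wu and Xu~\cite{mwx} find the order of magnitude of the threshold. We know of no earlier exact threshold for vectors observed through their overlaps at finite connectivity.

We take the opinions uniform on the unit sphere, and show that for two natural families of measurements there is no gap, whatever $M$. In particular, suppose that each link reports the sign of $r_i\cdot r_j$ with error probability $p<1/2$. Then information can be retrieved if and only if
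\begin{equation}
\gamma\,(1-2p)^2>\pi\,\frac{\Gamma((M+1)/2)^2}{\Gamma(M/2)^2}~.
\label{eq:sign}
\end{equation}
The right hand side equals $1$, $\pi^2/4$ and $4$ for $M=1,2,3$. For the exact overlaps of Maslov and Zhang, we raise the lower bound from $1$ to $M-1$, whereas $\gamma>M$ is sufficient.

Section~\ref{sec:model} defines the model. In section~\ref{sec:exact} we reduce the lower bound to an inequality for a single agent, deduce this inequality from a theorem of Beckner, and obtain the exact thresholds. Section~\ref{sec:weak} treats weak and zero noise by a different argument. Section~\ref{sec:senate} returns to the Senate experiment of~\cite{barre}.

\section{The model}
\label{sec:model}

Fix $M\geq2$, and let $\mu$ be the uniform probability on the unit sphere of $\mathbb{R}^M$. The opinions $r_1,\ldots,r_N$ are independent with law $\mu$. An overlap $\Omega_{ij}=r_i\cdot r_j$ has mean $0$, variance $1/M$, and density
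$$
w(t)\propto(1-t^2)^{(M-3)/2},\qquad -1<t<1 .
$$
Each pair is linked with probability $\gamma/N$, independently of everything else. Each link carries a measurement $J_{ij}$, and the measurements are independent given the opinions. We drop the indices for a generic link, and consider two kinds of measurements.
\begin{itemize}
\item {\it Binary}: $J=\pm1$ with probability $(1\pm\phi(\Omega))/2$. The response $\phi:[-1,1]\to[-1,1]$ is a {\it sigmoid}: it is odd, nondecreasing, concave on $(0,1]$, and not identically zero. Linear, logistic and probit responses are sigmoids. So is $(1-2p)\,{\rm sgn}(t)$, which for $M=1$ would give the model of~\cite{barre}.
\item {\it Gaussian}: $J=\Omega+\sigma z$, with $z$ standard normal and $\sigma\geq0$.
\end{itemize}
The parameters are known, and stay fixed as $N\to\infty$. The data $\data$ consist of the graph and the $J_{ij}$.

We call the network {\it informative} if there is an estimator $X$, computed from $\data$, such that
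\begin{equation}
\liminf_{N\to\infty}\frac{(\Ex[X\,\Omega_{12}])^2}{\Ex X^2}>0 .
\label{eq:informative}
\end{equation}
A multiple of $X$ then predicts the overlap with a mean square error smaller, by a constant, than that of the trivial guess. We call the network {\it non informative} if $\Ex[F(\Omega_{12})|\data]\to\Ex F(\Omega)$ in $L^2$ for every continuous $F$.

We write $D(\cdot\|\cdot)$ for relative entropy and $I(\cdot\,;\cdot)$ for mutual information. For a probability density $f$ with respect to $\mu$, we set $\Ent f=\int f\ln f\,\rmd\mu$. The relevant measure of the quality of a link will be
\begin{equation}
\Lambda=\Ex\left(\Ex[\Omega|J]^2\right).
\end{equation}

\section{Exact solution}
\label{sec:exact}

The first two steps do not use the sphere. In them, the opinions $x_i$ are independent with law $\mu$ on any compact metric space, and the law of $J_{ij}$ depends symmetrically on $(x_i,x_j)$.

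\subsection{Retrieval along paths}

The following is the method of Hopkins and Steurer~\cite{hs}. We claim no novelty for it, and give the proof in the form we need.

\begin{lemma}
\label{lem:paths}
Let $g$ be a function such that the kernels $\kappa(x,x')=\Ex[g(J)|x,x']$ and $\kappa_2(x,x')=\Ex[g(J)^2|x,x']$ are bounded. Let $\lambda$ and $\nu$ be their norms as operators on $L^2(\mu)$. Let $\psi$ be a bounded vector valued function with $\langle\psi,\kappa^L\psi\rangle\geq c_0\lambda^L$ for some $c_0>0$ and all $L\geq1$. If $\gamma\lambda^2>\nu$, then (\ref{eq:informative}) holds with $\psi(x_1)\cdot\psi(x_2)$ in place of $\Omega_{12}$, for an $X$ computed from the $g(J_{ij})$ in randomized polynomial time.
\end{lemma}

\begin{pf}
Put $\alpha=\nu/(\gamma\lambda^2)<1$, $L=\lceil\ln N/\ln(1/\alpha)\rceil$ and $A=(\gamma\lambda)^L/N$. Let $X$ be the sum of $\prod_{e\in P}g(J_e)$ over the self-avoiding paths $P$ of length $L$ from $1$ to $2$ in the network. The complete graph has $(1-o(1))N^{L-1}$ such paths, so
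$$
\Ex[X\,\psi(x_1)\cdot\psi(x_2)]\geq(c_0-o(1))A .
$$

We expand $\Ex X^2$ over pairs $P,P'$ in the complete graph. The pairs $P=P'$ contribute at most $(\gamma\nu)^L/N=A^2N\alpha^L\leq A^2$. If $P\neq P'$, their intersection consists of $c\geq2$ disjoint segments, possibly reduced to points, with $s$ edges in all. The segments containing $1$ and $2$ are specified by their lengths. Each other segment is specified by its two ends in $P$ and its position in $P'$. Given $P$, $c$ and $s$, there are therefore at most $(s+1)^2L^{3(c-2)}N^{L+1-s-c}$ choices of $P'$.

Fix the opinions at the ends of the segments. Then $P\cup P'$ splits into at most $3c$ independent chains, each entirely shared or entirely unshared. Since the kernels are bounded, their iterates satisfy $|\kappa^l|\leq C\lambda^l$ and $\kappa_2^l\leq C\nu^l$ pointwise, with $C\geq1$. The pair thus contributes at most $C^{3c}(\gamma/N)^{2L-s}\lambda^{2L-2s}\nu^s$ in absolute value. Summing,
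$$
\Ex X^2\leq A^2+A^2C^6\sum_{s\geq0}(s+1)^2\alpha^s\sum_{c\geq2}\left(\frac{C^3L^3}{N}\right)^{c-2}=O(A^2).
$$

For the running time, colour the agents at random with $L-1$ colours. The inner vertices of a path get distinct colours with probability $\varrho\geq\rme^{-L}$. The sum over such paths is found by dynamic programming in $2^LN^{O(1)}$ operations. Average it over $\lceil1/\varrho\rceil$ colourings and divide by $\varrho$. This gives each path a weight, independent of the data and opinions, of mean $1$ and second moment at most $2$. The first estimate is unchanged and the second bound is at most doubled.
\end{pf}

\subsection{Two replicas}

Suppose that the law of $J$ given $x,x'$ has density $1+h_J(x,x')$ with respect to the marginal law $Q$ of $J$, with $\int h_J(x,x')\mu(\rmd x)=0$. Put
$$
H(x_1,x_1';x_2,x_2')=\int h_J(x_1,x_2)\,h_J(x_1',x_2')\,Q(\rmd J).
$$
We assume that $H$ is bounded. We also assume that it is continuous wherever $(x_1,x_2)$ and $(x_1',x_2')$ both avoid some closed set of $\mu\otimes\mu$-measure zero. For a probability density $f$, define
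\begin{equation}
\chi(f)=\int\!\!\int\left(\int h_J(x,u)f(x)\,\mu(\rmd x)\right)^2\mu(\rmd u)\,Q(\rmd J).
\end{equation}
This measures how much the knowledge $f$ about one agent says about a link to a known neighbour $u$.

\begin{lemma}
\label{lem:replicas}
Under these assumptions, suppose that
\begin{equation}
\gamma\,\chi(f)<2\Ent f\qquad\mbox{for every density }f\neq1 .
\label{eq:onesite}
\end{equation}
Then $\Ex[F(x_1,x_2)|\data]\to\Ex F(x_1,x_2)$ in $L^2$ for every continuous $F$.
\end{lemma}

We use the conditioned second moment method of Banks, Moore, Neeman and Netrapalli~\cite{bmnn}; see also~\cite{pwbm}. It leads to a maximization over all couplings of two replicas. The first step of the proof reduces that problem to~(\ref{eq:onesite}).

\medskip
\begin{pf}
For a law $\pi$ on pairs $(x,x')$, put $K(\pi)=\int H\,\rmd\pi\,\rmd\pi$ and $D(\pi)=D(\pi\|\mu\otimes\mu)$. We claim that
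\begin{equation}
\frac{\gamma}{2}K(\pi)<D(\pi)
\label{eq:coupling}
\end{equation}
whenever both marginals of $\pi$ are $\mu$ and $\pi\neq\mu\otimes\mu$. We may suppose $D(\pi)<\infty$. Let $f_{x'}$ be the density of $x$ given $x'$, and $\tilde f_x$ that of $x'$ given $x$. Both have mean entropy $D(\pi)$. In the integral defining $K$, condition on $x_1'$ and $x_2$, which are independent with law $\mu$. Then $x_1$ and $x_2'$ are independent, so
$$
K(\pi)=\Ex\left[\int h_J(x,x_2)f_{x_1'}(x)\,\mu(\rmd x)\int h_J(x_1',x')\tilde f_{x_2}(x')\,\mu(\rmd x')\right],
$$
where $J$ has law $Q$ independently of $x_1',x_2$. Hence $2K(\pi)\leq\Ex\chi(f_{x'})+\Ex\chi(\tilde f_x)$. Together with (\ref{eq:onesite}) and $\chi(1)=0$, this gives~(\ref{eq:coupling}).

Now let ${\bf x}$ be the true opinions, ${\bf x}'$ a sample from the posterior, and $\hat\pi$ the empirical law of the pairs $(x_i,x_i')$. Let $\Ex_0$ refer to the same random graph with independent measurements of law $Q$. Put
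$$
W({\bf x})=\prod_{<i,j>}\left(1+h_{J_{ij}}(x_i,x_j)\right),\qquad Z=\int W\,\rmd\mu^{\otimes N},
$$
where the product is over the links. By Bayes' formula, $(\data,{\bf x},{\bf x}')$ has density $W({\bf x})W({\bf x}')/Z$ with respect to the product of this null model and $\mu^{\otimes2N}$. Moreover $\mathbb{P}(Z<1/N)=\Ex_0[Z;Z<1/N]\leq1/N$, and
\begin{eqnarray*}
\Ex_0[W({\bf x})W({\bf x}')]&=&\prod_{i<j}\left(1+\frac{\gamma}{N}H(x_i,x_i';x_j,x_j')\right)\\
&\leq&C\,\rme^{N\gamma\bar K(\hat\pi)/2}.
\end{eqnarray*}
Here $\bar K$ is defined like $K$, from the upper semicontinuous envelope of $H$. It is bounded and weakly upper semicontinuous, and equals $K$ when both marginals are $\mu$.

Fix a metric for weak convergence, and $\epsilon>0$. Let ${\cal A}_\delta$ be the compact set of laws at distance at least $\epsilon$ from $\mu\otimes\mu$, whose marginals are within $\delta$ of $\mu$. We have shown that
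$$
\mathbb{P}(\hat\pi\in{\cal A}_\delta)\leq\frac1N+CN\int_{\{\hat\pi\in{\cal A}_\delta\}}\rme^{N\gamma\bar K(\hat\pi)/2}\,\rmd\mu^{\otimes2N}.
$$
By Sanov's theorem and the upper bound in Varadhan's lemma~\cite{dz}, the exponential rate of the integral is at most $\max_{{\cal A}_\delta}(\gamma\bar K/2-D)$. By compactness and upper semicontinuity, this decreases as $\delta\to0$ to the maximum over ${\cal A}_0$, which is negative by~(\ref{eq:coupling}). So $\mathbb{P}(\hat\pi\in{\cal A}_\delta)\to0$ for some $\delta>0$.

Each of ${\bf x}$, ${\bf x}'$ has law $\mu^{\otimes N}$, so the marginals of $\hat\pi$ converge to $\mu$. Therefore $\hat\pi\to\mu\otimes\mu$ in probability. For $F$ of mean zero, exchangeability gives
$$
\Ex\left(\Ex[F(x_1,x_2)|\data]^2\right)=\Ex\int F(x_1,x_2)F(x_1',x_2')\,\rmd\hat\pi\,\rmd\hat\pi+O(1/N),
$$
which tends to $0$.
\end{pf}

\subsection{Spherical harmonics}

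We return to the sphere, with binary measurements or with $\sigma>0$. The assumptions on $h$ and $H$ then hold. Indeed $\int h_J\,\rmd\mu=0$ by rotation invariance. In the binary case, $H=\phi(r_1\cdot r_2)\phi(r_1'\cdot r_2')$, and $\phi$ is continuous except possibly at $0$. In the Gaussian case, $1+h_J\leq C\rme^{C|J|}$, so $H$ is bounded and continuous.

Let $P_k$ be the Gegenbauer polynomials for the weight $w$, with $P_k(1)=1$. We have $\Ex P_k(\Omega)^2=1/d_k$, where $d_k$ is the dimension of the space of spherical harmonics of degree $k$. For $k\geq1$ we use the three sequences
$$
d_k=\frac{2k+M-2}{k}{k+M-3\choose k-1},\qquad b_k={k+M-2\choose k-1},
$$
$$
\Lambda_k=\Ex\left(\Ex[P_k(\Omega)|J]^2\right).
$$
Note that $b_1=1$ and $\Lambda_1=\Lambda$. Let $f_k$ be the component of degree $k$ of $f$. By the Funk--Hecke formula, the kernel $h_J$ multiplies $f_k$ by $\Ex[P_k(\Omega)|J]$ for $k\geq1$. With norms in $L^2(\mu)$, this gives
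\begin{equation}
\chi(f)=\sum_{k\geq1}\Lambda_k\|f_k\|^2 .
\label{eq:chi}
\end{equation}

We need a lower bound on the entropy in terms of the same norms, with no loss at $k=1$. It is supplied by Beckner's sharp Moser--Trudinger inequality~\cite[Theorem~1]{beckner}. This states that, for $M\geq2$ and any finite sum of spherical harmonics $F=\sum_{k\geq1}F_k$,
$$
\ln\int\rme^F\rmd\mu\leq\frac12\sum_{k\geq1}b_k\|F_k\|^2 .
$$
Insert $F=\sum_{k=1}^nf_k/b_k$ in the variational bound $\Ent f\geq\int fF\,\rmd\mu-\ln\int\rme^F\rmd\mu$, and let $n\to\infty$. We obtain
\begin{equation}
2\Ent f\geq\sum_{k\geq1}\frac{\|f_k\|^2}{b_k}~.
\label{eq:beckner}
\end{equation}
A comparison of coefficients with this type of inequality was used by Mun and Rosenzweig~\cite{mr} for mean field free energies on the circle.

\begin{lemma}
\label{lem:criterion}
Suppose that
\begin{equation}
b_k\Lambda_k<\Lambda\qquad\mbox{for all }k\geq2 .
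\label{eq:criterion}
\end{equation}
Then the network is non informative for $\gamma\Lambda\leq1$, and informative in polynomial time for $\gamma\Lambda>1$.
\end{lemma}

\begin{pf}
By (\ref{eq:chi}) and (\ref{eq:beckner}), $\chi(f)\leq2\Lambda\Ent f$. The inequality is strict unless $f=1+f_1$. In that case $|f_1|\leq1$ and $f_1$ is odd, so
$$
\Ent f=\sum_{j\geq1}\frac{1}{2j(2j-1)}\int f_1^{2j}\,\rmd\mu>\frac12\|f_1\|^2
$$
unless $f=1$. Thus (\ref{eq:onesite}) holds for $\gamma\Lambda\leq1$.

For the converse, take $g(J)=\Ex[\Omega|J]$ and $\psi(r)=r$ in Lemma~\ref{lem:paths}. The eigenvalue of $\kappa$ in degree $k$ is $\Ex[g(J)P_k(\Omega)]$. It is $0$ for $k=0$ and $\Lambda$ for $k=1$. For $k\geq2$ its modulus is at most $\sqrt{\Lambda\Lambda_k}\leq\Lambda$. The kernel $\kappa_2$ is nonnegative, and each of its rows has integral $\Lambda$. Hence $\lambda=\nu=\Lambda$.
\end{pf}

\subsection{Binary measurements}

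We check~(\ref{eq:criterion}) by showing that the sign is the worst sigmoid. Here $\Lambda_k=\lambda_k^2$, with $\lambda_k=\Ex[\phi(\Omega)P_k(\Omega)]$. This vanishes for even $k$, so let $k=2j+1\geq3$.

Put $v(t)=(1-t^2)w(t)$, and let $G$ be the Gegenbauer polynomial of degree $2j$ for the weight $v$, with $G(1)=1$. It is even, and satisfies the classical identities
$$
(vG)'=-(M-1)\,wP_k,\qquad\left((1-t^2)vG'\right)'=-\omega\,vG,
$$
$$
|G(0)|=\prod_{i=1}^j\frac{2i-1}{M+2i-1},
$$
with $\omega=2j(2j+M)$. Integrating by parts,
\begin{equation}
\lambda_k=\frac{1}{M-1}\int Gv\,\rmd\phi,\qquad\lambda_1=\frac{1}{M-1}\int v\,\rmd\phi>0 .
\label{eq:parts}
\end{equation}

Let $U(a)=\int_0^aGv\,\rmd t$, so that $(1-a^2)v(a)G'(a)=-\omega U(a)$. We claim that
\begin{equation}
|U(a)|\leq|G(0)|\int_0^av\,\rmd t,\qquad0\leq a\leq1 .
\label{eq:sonin}
\end{equation}
Let $a_0$ be the first positive zero of $G$. On $(0,a_0)$, $U$ has the sign of $G$. So $|G|$ decreases there, and (\ref{eq:sonin}) holds for $a\leq a_0$. Beyond $a_0$ we use Sonin's argument. The function $\omega U^2+(1-a^2)v^2G^2$ has derivative $((1-a^2)v^2)'\,G^2\leq0$. Hence $|U(a)|\leq|U(a_0)|$ for $a\geq a_0$, and (\ref{eq:sonin}) follows.

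For a sigmoid, $\rmd\phi$ is a positive mixture of the point mass at $0$ and of Lebesgue measures on intervals $[-a,a]$. So (\ref{eq:parts}) and (\ref{eq:sonin}) give $|\lambda_k|\leq|G(0)|\lambda_1$. Finally,
$$
b_{2j+1}=\prod_{i=1}^j\frac{(M+2i-2)(M+2i-1)}{(2i-1)\,2i}~,
$$
and therefore
$$
\frac{b_k\Lambda_k}{\Lambda}\leq b_{2j+1}G(0)^2=\prod_{i=1}^j\frac{2i-1}{2i}\cdot\frac{M+2i-2}{M+2i-1}<1 .
$$

\subsection{Gaussian measurements}

Let $\Delta=M\sigma^2$ be the ratio of noise to signal, and suppose $\Delta\geq1$. Linear estimation of $\Omega$ gives
$$
\Lambda\geq\frac{(\Ex[\Omega J])^2}{\Ex J^2}=\frac{1}{M(1+\Delta)}~.
$$
Fix $k\geq2$. Put $y(J)=\sqrt{d_k}\,\Ex[P_k(\Omega)|J]$ and $Y(t)=\Ex\,y(t+\sigma z)$. The number $\tau=d_k\Lambda_k$ equals $\Ex y^2$. It is also the coefficient of the smooth function $Y$ on the normalized polynomial $\sqrt{d_k}P_k$. Bessel's inequality for the first three Hermite polynomials in $z$ reads
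$$
\Ex\,y(t+\sigma z)^2\geq Y(t)^2+\sigma^2Y'(t)^2+\frac{\sigma^4}{2}Y''(t)^2 .
$$
The quadratic forms $\int(1-t^2)Y'^2w$ and $\int(1-t^2)^2Y''^2w$ are diagonal in the Gegenbauer basis. Their eigenvalues in degree $k$ are
$$
k(k+M-2)\geq kM,\qquad k(k-1)(k+M-2)(k+M-1)>k(k-1)M^2 .
$$
We integrate Bessel's inequality against $w$ and keep only degree $k$. If $\tau>0$, this gives
$$
\tau>\tau^2\left(1+k\Delta+\frac{k(k-1)}{2}\Delta^2\right)\geq\tau^2\,k(1+\Delta),
$$
where the last step uses $\Delta\geq1$. On the other hand, since $(M-2)(k-1)\geq0$,
$$
\frac{b_k}{d_k}=\frac{k(k+M-2)}{(M-1)(2k+M-2)}\leq\frac kM~.
$$
Thus $b_k\Lambda_k\leq k\tau/M<1/(M(1+\Delta))\leq\Lambda$, which is~(\ref{eq:criterion}). With Lemma~\ref{lem:criterion}, we have proved our main result.

\begin{theorem}
\label{thm:exact}
Let $M\geq2$. Suppose that the measurements are binary with a sigmoid response, or Gaussian with $\sigma^2\geq1/M$. If $\gamma\Lambda\leq1$, the network is non informative. If $\gamma\Lambda>1$, it is informative, with an estimator computable in randomized polynomial time. In the binary case, $\Lambda=(\Ex[\Omega\,\phi(\Omega)])^2$.
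\end{theorem}

\subsection{Discussion}

Since $\Ex|\Omega|=\Gamma(M/2)/(\sqrt\pi\,\Gamma((M+1)/2))$, the response $(1-2p)\,{\rm sgn}(t)$ gives~(\ref{eq:sign}). The case $p=0$ and the critical point itself are included. For large $M$, the threshold exceeds the percolation bound $(1-2p)^{-2}$ by a factor of about $\pi M/2$.

Some restriction on the noise is necessary. Take $M=2$ and $\sigma=0$, so that $1/\Lambda=2$. Each link gives the angle between two opinions, up to its sign. Around a cycle the signed angles add up to $0$ modulo $2\pi$. Reversing some of the signs, but not all, would impose a nontrivial integer relation on independent uniform angles, which has probability zero. So $\Omega_{12}$ is determined as soon as agents $1$ and $2$ lie on a common cycle. For every $\gamma>1$ the graph has a $2$-connected subgraph of linear size~\cite{pittel}, and the network is thus informative.

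\section{Weak noise and exact overlaps}
\label{sec:weak}

For $\sigma=0$ a single link carries infinitely many bits, and the second moment above does not exist. We follow instead the flow of mutual information on the tree around an agent, as is done for Potts models in~\cite{gp}. We show that each link multiplies this information by at most
$$
\eta=\frac{1}{(M-1)\left(1+(M-1)\sigma^2\right)}~.
$$

\subsection{The information in one overlap}

For a unit vector $u$, let $f^u$ be the average of $f$ over the orthogonal transformations fixing $u$. If $r$ has density $f$, then $\Ent f^u$ is the relative entropy of the law of $r\cdot u$ with respect to $w$.

\begin{lemma}
\label{lem:projection}
For every density $f$ on the sphere,
$$
\int\Ent f^u\,\mu(\rmd u)\leq\frac{\Ent f}{M-1}~.
$$
\end{lemma}

We use the heat flow method of Carlen, Lieb and Loss~\cite{cll}. Their inequality concerns the $M$ vectors of an orthonormal basis, and averaging it would only give the constant $2/M$.

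\medskip
\begin{pf}
First let $f$ be smooth and positive, and put ${\cal F}(f)=\int|\nabla f|^2/f\,\rmd\mu$. For $r\neq\pm u$, let $e_u(r)$ be the unit tangent vector at $r$ pointing towards $u$. This field is invariant under the transformations fixing $u$, so $\nabla f^u=(e_u\cdot\nabla f)^u\,e_u$. The Cauchy--Schwarz inequality gives
$$
{\cal F}(f^u)\leq\int\frac{(e_u\cdot\nabla f)^2}{f}\,\rmd\mu .
$$
For fixed $r$ and uniform $u$, $e_u(r)$ is a uniform unit vector in the tangent space, which has dimension $M-1$. Hence $\int{\cal F}(f^u)\,\mu(\rmd u)\leq{\cal F}(f)/(M-1)$.

The heat semigroup $T_s$ commutes with $f\mapsto f^u$, and $\Ent f=\int_0^\infty{\cal F}(T_sf)\,\rmd s$. This proves the lemma for smooth positive $f$. For general $f$, apply it to $T_sf$, whose entropy is at most $\Ent f$. Then let $s\to0$, using the lower semicontinuity of entropy and Fatou's lemma.
\end{pf}

The noise is handled by a standard argument; see for instance~\cite{ccsw}. The logarithmic Sobolev inequality on the sphere~\cite{mw} reads $2\Ent f\leq{\cal F}(f)/(M-1)$. The map $r\mapsto r\cdot u$ is $1$-Lipschitz, and such constants add under convolution. So the law $w_s$ of $\Omega+\sqrt s\,z$ satisfies the same inequality with the constant $s+1/(M-1)$.

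Let $m$ be any law on $[-1,1]$, and $m_s$ its convolution with the same Gaussian. The derivative of $D(m_s\|w_s)$ in $s$ is minus half the relative Fisher information. It is therefore at most $-D(m_s\|w_s)/(s+1/(M-1))$. Integrating,
\begin{equation}
D(m_{\sigma^2}\|w_{\sigma^2})\leq\frac{D(m\|w)}{1+(M-1)\sigma^2}~.
\label{eq:noise}
\end{equation}

\subsection{Iteration on the tree}

Suppose $\gamma\eta<1$. Take a Poisson tree of mean offspring $\gamma$, cut at depth $n$, and reveal the opinions at that depth. An agent at depth $n-l$ is said to have height $l$. Mutual informations are computed for a fixed tree, and then averaged over trees.

For an agent $j$ with parent $i$, let $\data_j$ be everything that is known in the subtree of $j$, and put
$$
B_j=I(r_i;J_{ij},\data_j).
$$
The pair $(r_j,\data_j)$ is independent of $r_i$, so $B_j\leq I(J_{ij};r_i,\data_j)$. We apply Lemma~\ref{lem:projection} and (\ref{eq:noise}) to the law of $r_j$ given $\data_j$. If $r_j$ is not revealed, we find
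\begin{equation}
B_j\leq\eta\,I(r_j;\data_j)\leq\eta\sum_{c}B_c .
\label{eq:iteration}
\end{equation}
The sum is over the children of $j$. The second inequality holds because their branches are independent given $r_j$.

If $\sigma>0$, then $B_j\leq I(\Omega;J)<\infty$ at height $0$. The mean of $B_j$ at height $l$ is then $O((\gamma\eta)^l)$, and the mean information on the root tends to $0$ as $n\to\infty$.

If $\sigma=0$, the iteration starts from an infinite value, and the rigid part of the tree must be treated separately. Call an agent {\it frozen} if it has height $0$, or if it has at least $M-1$ frozen children. This depends only on the shape of its subtree. We reveal the opinions of all frozen agents. By Markov's inequality, the probability $\delta_l$ of being frozen at height $l$ satisfies $\delta_{l+1}\leq\gamma\delta_l/(M-1)$. So $\delta_l\leq(\gamma\eta)^l$.

Let $j$ be unfrozen. Split $\data_j$ into the part ${\cal U}$ coming from its frozen children and the part ${\cal V}$ coming from the others. These are independent given $r_j$, so the chain rule gives
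\begin{equation}
B_j\leq I(\Omega_{ij};r_i,{\cal U})+I(r_j;{\cal V})\leq C_M+\sum_{c\ {\rm unfrozen}}B_c .
\label{eq:crude}
\end{equation}
Here $C_M$ is the value of the first term with exactly $M-2$ frozen children, which is its largest value.

This constant is finite. Indeed, let $\Pi$ be the projection onto the plane orthogonal to the opinions of these $M-2$ children. Given $r_i$ and ${\cal U}$, the overlap $\Omega_{ij}$ is a known number plus $|\Pi r_i|\,|\Pi r_j|\cos\vartheta$, where the two lengths are known and $\vartheta$ is uniform. Its conditional differential entropy is that of $\cos\vartheta$ plus $2\Ex\ln|\Pi r_j|$, which is finite. Its unconditional differential entropy is at most $\ln2$.

Let $\beta_l$ be the mean at height $l$ of $B_j$, counted as $0$ if $j$ is frozen; thus $\beta_0=0$. We use (\ref{eq:iteration}) when $j$ has no frozen child, and (\ref{eq:crude}) otherwise. The frozen and unfrozen children form independent Poisson families, so
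$$
\beta_{l+1}\leq\gamma\eta\,\beta_l+\gamma\delta_l\,(C_M+\gamma\beta_l).
$$
Hence $\beta_l$ is finite and tends to $0$. The root has a frozen child with probability at most $\gamma\delta_{n-1}$. The trees where it has none contribute at most $\gamma\beta_{n-1}$ to the mean information on the root.

In both cases, Pinsker's inequality shows that the mean total variation distance between the posterior of the root and $\mu$ tends to $0$ as $n\to\infty$.

We now return to the network. As $N\to\infty$, the ball of radius $n$ around agent $1$ converges to the Poisson tree, and it avoids agent $2$ with probability tending to one. Reveal all opinions at distance $n$ or more from agent $1$, and also the frozen ones if $\sigma=0$. Then $r_2$ is known, and the posterior of $r_1$ is the one just studied. Moreover $\int F(r\cdot r_2)\,\mu(\rmd r)=\Ex F(\Omega)$ whatever $r_2$. Revealing opinions can only increase the variance of the conditional mean of $F(\Omega_{12})$. Letting $N$ and then $n$ tend to infinity, we conclude that the network is non informative.

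In the other direction, take $g(J)=J$ and $\psi(r)=r$ in Lemma~\ref{lem:paths}. Then $\lambda=1/M$ and $\nu=\sigma^2+1/M$. We have proved the following.

\begin{theorem}
\label{thm:weak}
Let $M\geq2$, and let the measurements be Gaussian with any $\sigma\geq0$. The network is non informative if
$$
\gamma<(M-1)\left(1+(M-1)\sigma^2\right).
$$
It is informative, in randomized polynomial time, if
$$
\gamma>M\left(1+M\sigma^2\right).
$$
In particular, for exact overlaps the threshold lies between $M-1$ and $M$.
\end{theorem}

For exact overlaps, unlimited computation thus lowers the required mean connectivity by at most $1$. The example of the circle shows that this gain is attained for $M=2$. Fixing the $M-1$ degrees of freedom of every agent would require $\gamma\geq2(M-1)$. For large $M$, prediction therefore begins at half the connectivity given by this rigidity count.

The lower bound for $\sigma=0$ also applies to Gaussian opinions, and to any rotation invariant law without an atom at $0$. Revealing the norms reduces these cases to the sphere, so the angle between $r_1$ and $r_2$ cannot be predicted for $\gamma<M-1$.

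\section{The US Senate example}
\label{sec:senate}

In the experiment of~\cite{barre}, each link compares two senators on one roll call, drawn at random from a list of $R=50$. The identity of the roll call is not used, and the errors are treated as independent. They are in fact correlated, since the same votes serve for many links. The senators really have $R$-dimensional opinions, and our method gives the threshold for a simple model of their votes.

Senator $i$ has a uniform party $s_i=\pm1$. On roll call $a$ he or she votes $v_i^a=s_i\xi_i^a$, where the $\xi_i^a=\pm1$ are independent with means $\rho_a\in(0,1)$. Each link reports $J_{ij}=v_i^av_j^a$ for its own hidden uniform choice of $a$. Put $r_i=(v_i^1,\ldots,v_i^R)/\sqrt R$. Then $h_J=J\,r_i\cdot r_j$, on the finite space of pairs $x=(s,r)$. Let $\lambda$ be the largest eigenvalue of $\Sigma=\Ex[rr^{T}]$. This matrix has entries $1/R$ on the diagonal and $\rho_a\rho_b/R$ elsewhere.

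The party and votes of a senator form a ferromagnetic Ising model on a star. In such a model with nonnegative fields, all third cumulants of the spins are nonpositive~\cite{ghs}. This inequality replaces that of Beckner, through a Gaussian bound of the type proved by Newman~\cite{newman}.

Let $u\neq0$ have nonnegative entries, and put $\Phi(t)=\ln\Ex\,\rme^{t\,u\cdot r}$. Then $\Phi(0)=\Phi'(0)=0$, and $\Phi''(t)\leq\Phi''(0)\leq\lambda|u|^2$ for $t\geq0$. Equality cannot hold on all of $[0,1]$, because $\Phi$ is analytic and grows at most linearly. So
$$
\ln\Ex\,\rme^{u\cdot r}<\frac{\lambda|u|^2}{2}~.
$$
This extends to every $u\neq0$, since all mixed moments of $r$ are nonnegative.

Now let $f\neq1$ be a density, and $m$ the mean of $r$ under $f$. If $m\neq0$, the variational bound with $u=m/\lambda$ gives $\Ent f>|m|^2/(2\lambda)$. This is also true if $m=0$. Hence
$$
\chi(f)=m^{T}\Sigma m<2\lambda^2\Ent f,
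$$
and Lemma~\ref{lem:replicas} applies for $\gamma\lambda^2\leq1$.

Conversely, take $g(J)=J$ and $\psi=s$ in Lemma~\ref{lem:paths}. The kernel $\kappa=r\cdot r'$ has norm $\lambda$, and $\nu=1$. Also $\langle\psi,\kappa^L\psi\rangle=\rho^{T}\Sigma^{L-1}\rho/R\geq c_0\lambda^L$, because $\rho$ and the leading eigenvector of $\Sigma$ both have positive entries. This proves the following.

\begin{theorem}
In this model of roll call votes, $\Ex[s_1s_2|\data]\to0$ in $L^2$ if $\gamma\lambda^2\leq1$. If $\gamma\lambda^2>1$, a randomized polynomial time estimator satisfies (\ref{eq:informative}) with $s_1s_2$ in place of $\Omega_{12}$.
\end{theorem}

If all the $\rho_a^2$ equal $1-2p$, each link is wrong with probability $p$, and $\lambda=1-2p+2p/R$. The correlations therefore lower the threshold. For the values $p=0.2$ and $R=50$ of~\cite{barre}, the large $N$ threshold moves only from $2.78$ to $2.71$.

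\section{Conclusion}

For opinions uniform on a sphere of any dimension, summing along paths already reaches the information threshold of a Poissonian knowledge network, when the measurements are binary with a sigmoid response or Gaussian with $\sigma^2\geq1/M$. For weaker noise, no method can lower the required connectivity by more than a factor $(M/(M-1))^2$.

We have not found the exact threshold for $\sigma^2<1/M$, except for $M=2$ and $\sigma=0$. In particular we do not know whether it equals $M$ for exact overlaps in large dimension. The optimal error above the threshold also remains to be determined.

\end{document}
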